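# Baire-generic stationarity for mathematical programs with cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** For the nonnegative orthant, the local minimizers of a generic mathematical program with complementarity constraints are strongly stationary. This paper examines what remains of this fact for programs in $n$ variables over an arbitrary proper cone of dimension $m$. Genericity is understood in the sense of Baire category. We prove that, for every cone and generic data, all local minimizers are Facial stationary, and that they are regular Strong stationary if $n\geqslant 2m$. We then show that the classical conditions are not generically necessary for every cone. Whenever $m\leqslant n\leqslant 2m-6$, there are a $C^{1,1}$ perturbation of the second-order cone and a nonempty open set of programs with affine data in which the generic program has a unique global minimizer, and this minimizer is not even Clarke stationary. The basic constraint qualification of limiting calculus fails at a global minimizer of every program in that open set. Both failures also occur, at local minimizers, among data of class $C^2$ or smoother.

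**Keywords.** Conic programming, complementarity constraints, genericity, facial stationarity, Clarke stationarity

## §1. Introduction

A mathematical program with cone complementarity constraints has the form

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad G(x)\in\mathsf K,\quad H(x)\in\mathsf K^*,\quad \langle G(x),H(x)\rangle=0. \tag{CMPCC}$$

Here, $\mathcal X$ and $\mathcal Y$ are Euclidean spaces of dimensions $n$ and $m$, $\mathsf K\subset\mathcal Y$ is a proper cone, and $f\colon\mathcal X\to\mathbb R$ and $G,H\colon\mathcal X\to\mathcal Y$ are of class $C^1$. Its optimality theory is organized around Strong, Mordukhovich, and Clarke stationarity (S-, M-, and C-stationarity). None of these conditions is necessary without a constraint qualification.

Madariaga and Ramírez [9] set up this hierarchy for arbitrary proper cones and added a condition built on minimal faces, called Facial stationarity (F-stationarity). They left open its significance as a necessary condition, and when it can be guaranteed although the other conditions cannot [9, Section 6(iv)]. Behind this lies a basic question: *which conditions hold at the minimizers of a typical program when nothing is assumed about the cone?* The closest earlier results are the following.

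(i) For $\mathsf K=\mathbb R^m_+$, Scholtes and Stöhr [16] proved that the appropriate linear independence condition holds for generic, sufficiently smooth data; see also [7]. All local minimizers are then S-stationary. The counterpart for nonlinear programming is in [17].

(ii) For the semidefinite and second-order cones, multiplier rules under constraint qualifications were obtained in [2, 19, 21], and they underlie the analysis of recent algorithms [5, 15]. For semialgebraic problems, generic optimality conditions follow from stratification arguments [3, 13].

(iii) For linear conic programs, which have no complementarity constraint, Pataki and Tunçel [12] established generic nondegeneracy and strict complementarity with no smoothness or semialgebraicity assumption on the cone.

(iv) Sard's theorem can fail for a fixed map of low smoothness [8, 20]. These examples concern perturbations of the right-hand side alone. They do not decide what happens when the cone is fixed and all the data vary.

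Items (i)–(iii) suggest that generic S-stationarity should hold for every cone. It does not. Our contributions are as follows.

(i) For every proper cone and Baire-generic data of class $C^\kappa$, $1\leqslant\kappa\leqslant\infty$, every local minimizer is F-stationary. It is regular S-stationary if $n\geqslant2m$, or if the complementarity set is a $C^1$ manifold near the point concerned (Theorem 4.1).

(ii) For $m\leqslant n\leqslant2m-6$, we construct a cone for which C-stationarity, and hence M-, regular S-, and proximal S-stationarity, fails at a local minimizer for Baire-generic data in a nonempty open set. The basic constraint qualification fails at some local minimizer for *all* data in that set. The data may be of class $C^\kappa$ with $\kappa\geqslant2$, or affine. In the affine case these minimizers are global (Theorem 5.1).

The first proof uses a perturbation argument in the tradition of generic variational principles [6]. The second modifies the Hessian of a function on smaller and smaller balls, in the spirit of local flexibility [1]. Its outcome is analogous to the persistent tangencies of Newhouse [11]. No result from these three works is used.

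Section 2 collects definitions. Section 3 introduces two auxiliary programs. Section 4 proves the results valid for every cone, and Section 5 constructs the counterexample. Section 6 contains comments and open problems.

## §2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. In each dimension, $\vartheta$ is a fixed smooth, radially nonincreasing function that equals $1$ on the closed unit ball and is supported in the open ball of radius $2$.

A continuous map has a *stable zero* on a compact set $C$ if every continuous map that is sufficiently close to it, uniformly on $C$, vanishes somewhere in $C$.

**Lemma 2.1.** *The following hold:*

*(i) Let $C=\{(u,t)\mid |u|\leqslant r_1,\ |t|\leqslant r_2\}$ and $\lambda>0$. A continuous map $(u,t)\mapsto(u+e_1(u,t),\lambda t+e_2(u,t))$ with $|e_1|<r_1$ and $|e_2|<\lambda r_2$ on $C$ has a stable zero on $C$.*

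*(ii) A continuous map that vanishes at $v$ and has a surjective derivative at $v$ has a stable zero on every closed ball centered at $v$.*

*Proof.* (i): Apply Brouwer's theorem to $(-e_1,-e_2/\lambda)$. The strict inequalities survive small perturbations.

(ii): Compose with a right inverse of the derivative to obtain a map $h\mapsto h+o(|h|)$, and argue in the same way on a small ball. □

### 2.2. Cone theory

A cone is *proper* if it is closed, convex, pointed, and has nonempty interior. The complementarity set of $\mathsf K$ is

$$\mathcal M=\{(s,s^*)\in\mathsf K\times\mathsf K^*\mid\langle s,s^*\rangle=0\}.$$

With $F=(G,H)$, the constraint of (CMPCC) reads $F(x)\in\mathcal M$. By Moreau's decomposition, Minty's parametrization

$$\Gamma(e)=(\operatorname{proj}_{\mathsf K}e,\ \operatorname{proj}_{\mathsf K}e-e)$$

is a Lipschitz bijection of $\mathcal Y$ onto $\mathcal M$, with inverse $(s,s^*)\mapsto s-s^*$.

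Let $\mathcal F_{\mathsf K}(s)$ be the minimal face of $\mathsf K$ containing $s$. It has $s$ in its relative interior. For $z=(s,s^*)\in\mathcal M$, set

$$\mathsf L(z)=\operatorname{span}\mathcal F_{\mathsf K}(s)\times\operatorname{span}\mathcal F_{\mathsf K^*}(s^*),\qquad \mathsf R(z)=(\mathsf K\cap\{s^*\}^\perp)\times(\mathsf K^*\cap\{s\}^\perp).$$

Let $\mathsf T(z)$ be the convex cone of all finite sums of vectors $v$ satisfying $\operatorname{dist}(z+tv,\mathcal M)=O(t^2)$ as $t\downarrow0$. The proximal, regular, and limiting normal cones are denoted by $N^\pi$, $\widehat N$, and $N$; see [14].

**Lemma 2.2.** *Let $z\in\mathcal M$. The following hold:*

*(i) $\langle\mu,v\rangle\leqslant0$ for all $\mu\in\widehat N_{\mathcal M}(z)$ and $v\in\mathsf T(z)$.*

*(ii) $\mathsf T(z)$ contains $\mathsf R(z)-z$ and $\mathsf L(z)$.*

*(iii) The graph of $\mathsf T$ is the union of an increasing sequence of closed sets $\Sigma_j$.*

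*Proof.* (i): The generators of $\mathsf T(z)$ are tangent vectors.

(ii): If $(a,a^*)\in\mathsf R(z)$, the segments from $z$ to $(a,s^*)$ and to $(s,a^*)$ lie in $\mathcal M$. Adding their directions gives $(a,a^*)-z$. The product of the two minimal faces lies in $\mathsf R(z)$ and has $z$ in its relative interior, which gives the second inclusion.

(iii): Let $\Sigma_j$ consist of the pairs $(z,v_1+\dots+v_j)$ with $z\in\mathcal M$, $|v_i|\leqslant j$, and $\operatorname{dist}(z+tv_i,\mathcal M)\leqslant jt^2$ for all $t\in[0,1]$ and all $i$. □

### 2.3. Stationary points

We use the definitions of [9, Section 4]. The one bearing Wachsmuth's name originates in [18].

**Definition 2.3.** Let $\bar x$ be feasible and $z=(s,s^*)=F(\bar x)$. A *multiplier* is a vector $\mu\in\mathcal Y^2$ with $\nabla f(\bar x)+DF(\bar x)^*\mu=0$. The point $\bar x$ is

(i) *proximal S-*, *regular S-*, or *M-stationary* if it has a multiplier in $N^\pi_{\mathcal M}(z)$, $\widehat N_{\mathcal M}(z)$, or $N_{\mathcal M}(z)$, respectively;

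(ii) *C-stationary* if it has a multiplier $(Q\lambda-\lambda,-Q\lambda)$, where $\lambda\in\mathcal Y$ and $Q$ belongs to the Clarke Jacobian $\partial^c\operatorname{proj}_{\mathsf K}(s-s^*)$;

(iii) *Wachsmuth's S-stationary* if it has a multiplier in $N_{\mathsf R(z)}(z)$;

(iv) *F-stationary* if it has a multiplier in $\mathsf L(z)^\perp$.

By [9, Theorems 5.3(i) and 5.5(i)–(ii)],

$$\text{proximal S}\Longrightarrow\text{regular S}\Longrightarrow\text{M}\Longrightarrow\text{C}. \tag{2.1}$$

The elements of $\partial^c\operatorname{proj}_{\mathsf K}$ are self-adjoint [10, Proposition 1].

The *basic constraint qualification* (BCQ) holds at $\bar x$ if $\ker DF(\bar x)^*\cap N_{\mathcal M}(z)=\{0\}$. A local minimizer is M-stationary if BCQ holds, and regular S-stationary if $DF(\bar x)$ is surjective [14, 6.7, 6.12, 6.14]. The graph of $N_{\mathcal M}$ is closed [14, 6.6].

### 2.4. Spaces of data

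A *datum* is a pair $(f,F)$. For $1\leqslant\kappa\leqslant\infty$, let $\mathcal D^\kappa$ be the space of $C^\kappa$ data, with locally uniform convergence of all derivatives up to order $\kappa$. Let $\mathcal D^{\rm aff}$ be the finite-dimensional space of affine data. These spaces are completely metrizable. A set is *residual* if it contains a countable intersection of dense open sets. A property is *generic* if it holds on a residual set.

## §3. Auxiliary programs associated with CMPCC

### 3.1. The localized program

Given closed balls $\mathsf U\subset\mathcal X$ and $\mathsf V\subset\mathcal Y$, consider

$$\min f(x)\quad\text{s.t.}\quad x\in\mathsf U,\quad F(x)\in\Gamma(\mathsf V). \tag{L-CMPCC}$$

A feasible point may disappear under perturbation. However, it can always be approached along any dense set of data.

**Lemma 3.1.** *Suppose that $n\geqslant m$. Let $\bar x$ be feasible for (L-CMPCC), and let $\mathcal G\subset\mathcal D^\kappa$ be dense in a neighborhood of $(f,F)$. Then there are data $(f_i,F_i)\in\mathcal G$ converging to $(f,F)$, and points $x_i\to\bar x$ feasible for the corresponding localized programs.*

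*Proof.* Take $\tilde x\in\operatorname{int}\mathsf U$ near $\bar x$. By Rademacher's theorem, take $\tilde e\in\operatorname{int}\mathsf V$ near $\Gamma^{-1}(F(\bar x))$ at which $\Gamma$ is differentiable. The derivative $D\Gamma(\tilde e)$ has rank $m$, because $\Gamma$ has a linear left inverse.

Since $n\geqslant m$, adding a small affine map to $F$ gives a map $\tilde F$ such that $\tilde F(\tilde x)=\Gamma(\tilde e)$ and the ranges of $D\tilde F(\tilde x)$ and $D\Gamma(\tilde e)$ span $\mathcal Y^2$. By Lemma 2.1(ii), $(x,e)\mapsto\tilde F(x)-\Gamma(e)$ has a stable zero on every small ball about $(\tilde x,\tilde e)$. Hence all data close to $(f,\tilde F)$ have a feasible point near $\tilde x$. Some of these data belong to $\mathcal G$. □

### 3.2. The reduced program

In this subsection and in Section 5, we assume that $m\leqslant n\leqslant2m-6$ and set

$$q=m-2,\qquad k=2m-n-2\geqslant4,\qquad r=n-m+2\geqslant2.$$

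We write $y=(u,w)\in\mathbb R^{k-2}\times\mathbb R^r=\mathbb R^q$. For any vector $v$, the symbol $v'$ denotes its first two coordinates and $\hat v$ the remaining ones.

The constants in $O(\cdot)$ depend only on $m$. The number $\gamma>0$ is fixed and sufficiently small in terms of $m$. Let $\mathbb B$ and $\mathbb B_0$ be the closed balls of $\mathbb R^q$ centered at $0$ with radii $1$ and $4\gamma^{-2}$.

Let $\mathcal C$ be the class of functions $\psi\in C^1(\mathbb R^q)$ supported in $\mathbb B_0$, with $\|\psi\|_{C^1}<1$ and $\gamma$-Lipschitz gradient. For $\psi\in\mathcal C$, put $\varphi=\frac12|\cdot|^2+\psi$ and

$$\mathsf K_\psi=\operatorname{cl}\operatorname{cone}\{(1,y,t)\mid t\geqslant\varphi(y)\}\subset\mathcal Y=\mathbb R\times\mathbb R^q\times\mathbb R .$$

This is a proper cone. Its dual is $\operatorname{cl}\operatorname{cone}\{(t,-\xi,1)\mid t\geqslant\varphi^*(\xi)\}$, where $\varphi^*$ is the convex conjugate. The cone $\mathsf K_0$ is the rotated second-order cone.

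Write $j\psi(y)=(y,\psi(y),\nabla\psi(y))$. For $\zeta=(y,t,p)$, put

$$Z(\rho,\rho^*,\zeta)=\Big(\rho\big(1,\ y,\ \tfrac12|y|^2+t\big),\ \ \rho^*\big(\tfrac12|y|^2+\langle p,y\rangle-t,\ -y-p,\ 1\big)\Big).$$

Consider the pairs $(s,s^*)\in\mathcal M$ for which the first coordinate of $s$ and the last coordinate of $s^*$ are positive. By the equality case of Fenchel's inequality, they are exactly

$$Z(\rho,\rho^*,j\psi(y)),\qquad \rho,\rho^*>0,\quad y\in\mathbb R^q. \tag{3.1}$$

We now define an affine datum. Let $\Lambda=(\Lambda^0,\Lambda^1)\colon\mathcal Y^2\to\mathbb R^2\times\mathbb R^k$ be the affine map given by

$$\Lambda^0(Z)=(\rho-1,\rho^*-1),\qquad \Lambda^1(Z)=\big(\rho u,\ \rho^*(u'+p')-\rho u'\big).$$

It is an invertible function of $k+2$ coordinates of $\mathcal Y^2$. Let $\pi\colon\mathcal Y^2\to\mathcal X=\mathbb R^n$ select the other $n$ coordinates. Define $F_0$ by $\pi\circ F_0=\mathrm{Id}$ and $\Lambda\circ F_0=0$. Let $f_0$ be the coordinate $\rho w_1$ of $s$, plus $\gamma^2$ times the sum of the last coordinate of $s$ and the first coordinate of $s^*$.

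Put $\mathbb J=\{(y,t,p)\mid|y|\leqslant2,\ |t|\leqslant1,\ |p|\leqslant1\}$. Fix an open ball $\mathsf X\subset\mathcal X$ containing $\pi Z([\frac12,\frac32]^2\times\mathbb J)$. Let $(f,F)$ be close to $(f_0,F_0)$ in $\mathcal D^2$. Then $\pi\circ F$ is a diffeomorphism on $\mathsf X$, and we can define

$$X_F(z)=(\pi\circ F)^{-1}(\pi z),\qquad \Lambda_F(z)=\Lambda(z)-\Lambda\big(F(X_F(z))\big).$$

For $\zeta\in\mathbb J$, the equation $\Lambda_F^0(Z(\rho,\rho^*,\zeta))=0$ has a unique solution $(\rho,\rho^*)\in[\frac12,\frac32]^2$, and this solution is close to $(1,1)$. Denote the resulting point of $\mathcal Y^2$ by $Z_F(\zeta)$. The *reduced pair* of the datum is

$$P=(\phi,\ell)=(f\circ X_F\circ Z_F,\ \Lambda_F^1\circ Z_F).$$

By the inverse and implicit function theorems, $P\in C^2(\mathbb J)$ depends continuously on the datum. The reduced pair $P_0$ of $(f_0,F_0)$ is

$$\phi_0=w_1+\gamma^2(|y|^2+\langle p,y\rangle),\qquad \ell_0=(u,p').$$

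For small $c\in\mathbb R^k$, the pair $P^c=(\phi,\ell-c)$ is obtained by adding to $F$ a constant of size $O(|c|)$.

For any pair $P$ and any $\psi$ with $\|\psi\|_{C^1}<1$, let $\operatorname{Min}(P,\psi)$ be the solution set of

$$\min\phi(j\psi(y))\quad\text{s.t.}\quad y\in\mathbb B,\quad\ell(j\psi(y))=0. \tag{J-CMPCC}$$

Suppose that $\mathsf K=\mathsf K_\psi$ and that $P$ is the reduced pair of $(f,F)$. Put $x(y)=X_F(Z_F(j\psi(y)))$. This map sends the feasible points of (J-CMPCC) with $|y|<1$ homeomorphically onto a relatively open subset of the feasible set of (CMPCC), and it preserves the objective. The image consists of those $x\in\mathsf X$ for which $F(x)$ has the form (3.1) with $\frac12<\rho,\rho^*<\frac32$ and $|y|<1$.

For a $C^1$ map $h$ on $\mathbb J$ and $\zeta=(y_0,t_0,p_0)$, define the linearization

$$h_\zeta(y,p)=Dh(\zeta)(y,\langle p_0,y\rangle,p).$$

A *model* is a linear pair $(\phi,\ell)\colon\mathbb R^q\times\mathbb R^q\to\mathbb R\times\mathbb R^k$ within distance $\gamma$ of $(y,p)\mapsto(w_1,u,p')$. For a model and a symmetric matrix $S$, let

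$$\sigma(\ell,S)=\text{the second smallest of the $k$ singular values of }y\mapsto\ell(y,Sy).$$

Thus $\sigma(\ell,S)=0$ means that this map has rank at most $k-2$. The function $\sigma$ is continuous, and $2$-Lipschitz in $S$.

**Lemma 3.2.** *There are a smooth $\psi_0\in\mathcal C$ with $\|D^2\psi_0\|<\gamma$, a number $\varepsilon_0>0$, an open ball $\mathcal P\subset C^2(\mathbb J)$ centered at $P_0$, and an open neighborhood $\mathcal U\subset\mathcal D^2$ of $(f_0,F_0)$ whose reduced pairs lie in $\mathcal P$, such that:*

*(i) For $P\in\mathcal P$ and $\zeta\in\mathbb J$, the pair $P_\zeta$ is a model and $\sigma(\ell_\zeta,0)\leqslant\gamma^2$.*

*(ii) If $P\in\mathcal P$ and $\|\psi-\psi_0\|_{C^1}\leqslant\varepsilon_0$, then $\|\psi\|_{C^1}<1$, $\emptyset\neq\operatorname{Min}(P,\psi)\subset\operatorname{int}\mathbb B$, and the optimal value is negative.*

*(iii) If, in addition, $\psi\in\mathcal C$ and $P$ comes from an affine datum in $\mathcal U$, then the global minimizers of (CMPCC) over $\mathsf K_\psi$ are the points $x(y)$ with $y\in\operatorname{Min}(P,\psi)$.*

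*Proof.* Let $\psi_0$ be a small positive multiple of $\vartheta(\gamma^2y/2)\big(u_1(|w|^2-\frac14)+u_2w_2\big)$.

(i): This follows from the formula for $P_0$ if $\mathcal P$ is small.

(ii): For $|y|\leqslant2\gamma^{-2}$, the zeros of $\ell_0\circ j\psi_0$ are given by $u=0$, $w_2=0$, $|w|=\frac12$. The derivative is surjective at each of them, and the objective is negative at the one with $w_1=-\frac12$. Apply Lemma 2.1(ii) and compactness.

(iii): We show that, for small $\varepsilon_0$ and $\mathcal U$, every feasible point with $f\leqslant0$ has the form $x(y)$ with $|y|<1$. Otherwise, there are $\psi_i\to\psi_0$ in $C^1$, affine data $(f_i,F_i)\to(f_0,F_0)$, and feasible points $x_i$ with $f_i(x_i)\leqslant0$ that are not of this form.

Suppose that $x_i$ converges along a subsequence. Then $F_i(x_i)$ has the form (3.1), with parameters tending to some $(1,1,y)$. In the limit, $u=0$ and $\nabla\psi_0(y)=0$, and $w_1+\gamma^2|w|^2\leqslant0$. Hence $|w|\leqslant\gamma^{-2}$, so $|y|=\frac12$. This is a contradiction.

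Suppose that $|x_i|\to\infty$. A cluster point $(s,s^*)\neq0$ of $F_i(x_i)/|x_i|$ has $\rho=\rho^*=0$. Since $\varphi_i,\varphi_i^*\geqslant\frac12|\cdot|^2-1$, we get $s=(0,0,t)$ and $s^*=(t^*,0,0)$ with $t,t^*\geqslant0$. Thus $f_i(x_i)/|x_i|\to\gamma^2(t+t^*)>0$ along a subsequence, again a contradiction. □

The next lemma describes the points that we will construct.

**Lemma 3.3.** *Let $\psi\in\mathcal C$, let $P$ be the reduced pair of a datum in $\mathcal U$, and let $y\in\operatorname{int}\mathbb B$ be feasible for (J-CMPCC). Put $\zeta=j\psi(y)$. Suppose that $\nabla\psi$ is strictly differentiable at $y$, with symmetric derivative $S$, and that $\sigma(\ell_\zeta,S)=0$. Then $x(y)$ is not C-stationary.*

*Proof.* Put $z=(s,s^*)=F(x(y))$. The parametrization (3.1) is strictly differentiable at the parameters of $z$. Let $\mathsf E$ be the range of its derivative, so that $\dim\mathsf E\leqslant m$. The parameters are smooth functions of the point. Therefore $\mathsf E$ contains every limit of quotients $(z_i-\tilde z_i)/t_i$ with $z_i,\tilde z_i\to z$ in $\mathcal M$ and $t_i\downarrow0$.

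Apply this to difference quotients of $\Gamma$. It gives $(Qh,Qh-h)\in\mathsf E$ for every $h$ and every limit $Q$ of derivatives of $\operatorname{proj}_{\mathsf K}$ at points tending to $s-s^*$. By convexity, the same holds for every $Q\in\partial^c\operatorname{proj}_{\mathsf K}(s-s^*)$. Comparing dimensions, $\mathsf E=\{(Qh,Qh-h)\mid h\in\mathcal Y\}$. Since $Q$ is self-adjoint, every vector $(Q\lambda-\lambda,-Q\lambda)$ lies in $\mathsf E^\perp$.

The first $k-2$ rows of $v\mapsto\ell_\zeta(v,Sv)$ are $O(\gamma)$-close to the projection onto the $u$-space, and the rank is at most $k-2$. The kernel is thus $O(\gamma)$-close to the $w$-space. In particular, it contains a vector $v$ with $\phi_\zeta(v,Sv)\neq0$.

The curves $z(t)=Z_F(j\psi(y+tv))\in\mathcal M$ and $x(t)=X_F(z(t))$ are differentiable at $0$. The points $z(t)$ and $F(x(t))$ have the same image under $\pi$, and $\Lambda_F(z(t))=o(t)$. Hence

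$$DF(x(0))\dot x(0)=\dot z(0)\in\mathsf E,\qquad\langle\nabla f(x(0)),\dot x(0)\rangle=\phi_\zeta(v,Sv)\neq0.$$

So no multiplier belongs to $\mathsf E^\perp$. □

## §4. Generic stationarity for arbitrary cones

**Theorem 4.1.** *Let $\mathsf K\subset\mathcal Y$ be a proper cone, and let $1\leqslant\kappa\leqslant\infty$. For a residual set of data in $\mathcal D^\kappa$, every local minimizer $\bar x$ of (CMPCC) has the following properties, where $z=F(\bar x)$:*

*(i) $\langle\nabla f(\bar x),h\rangle\geqslant0$ whenever $DF(\bar x)h\in\mathsf T(z)$.*

*(ii) $\bar x$ is F-stationary. If $\mathsf R(z)$ is polyhedral, it is also Wachsmuth's S-stationary.*

*(iii) If $n\geqslant2m$, then $\bar x$ is regular S-stationary.*

*(iv) If $\mathcal M$ is a $C^1$ submanifold near $z$, then $\bar x$ is regular S-stationary.*

*Proof.* Let $\mathsf U$ and $\mathsf V$ range over closed balls with rational centers and radii. Let $\mathsf U^-$ and $\mathsf V^-$ be the concentric balls of half the radius.

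Suppose first that $n<m$. The data for which (L-CMPCC) is feasible form a closed set. The set $F(\mathsf U)-\Gamma(\mathsf V)$ is a Lipschitz image of a subset of $\mathbb R^{n+m}$, so it is null in $\mathcal Y^2$. Hence arbitrarily small translations of $F$ make (L-CMPCC) infeasible. The generic program is then infeasible, and there is nothing to prove.

Let $n\geqslant m$. Every local minimizer solves some (L-CMPCC) with $\bar x\in\mathsf U^-$ and $z\in\Gamma(\mathsf V^-)$, where $\mathsf V$ can be taken arbitrarily small. Consider the following possible *defects* of a solution $x$ of (L-CMPCC).

(a) For a given $j\geqslant1$: $x\in\mathsf U^-$, $F(x)\in\Gamma(\mathsf V^-)$, and some $h$ satisfies
$$|h|\leqslant j,\qquad(F(x),DF(x)h)\in\Sigma_j,\qquad\langle\nabla f(x),h\rangle\leqslant-1/j.$$

(b) Considered only if $n\geqslant2m$: $DF(x)$ is not surjective.

(c) Considered only if $\mathcal M$ is a $C^1$ submanifold near $\Gamma(\mathsf V)$: $F$ is not transversal to $\mathcal M$ at $x$.

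Each defect is preserved under limits of data and points. Fix $\mathsf U$, $\mathsf V$, and one defect. Let $\mathcal N$ be the set of data having a solution with that defect. We claim that $\mathcal N$ is nowhere dense.

Suppose that it is dense in a nonempty open set $\mathcal W$, and take $(f,F)\in\mathcal N\cap\mathcal W$. For $\lambda>0$, let $(x_0,z_0)$ minimize $f(x)+\lambda|F(x)-z|^2$ on $\mathsf U\times\Gamma(\mathsf V)$, and put $c=F(x_0)-z_0$. Since (L-CMPCC) is feasible, $c\to0$ as $\lambda\to\infty$. For a linear map $A$ and $\epsilon>0$, define

$$\begin{aligned}\tilde F(x)&=F(x)-c+A(x-x_0),\\ \tilde f(x)&=f(x)+\lambda|c-A(x-x_0)|^2-\lambda|c|^2+\epsilon|x-x_0|^2.\end{aligned}$$

Choosing first $\lambda$ large, and then $A$ and $\epsilon$ small, gives $(\tilde f,\tilde F)\in\mathcal W$. If $x$ is feasible for this datum, comparing $(x_0,z_0)$ with $(x,\tilde F(x))$ yields

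$$\tilde f(x)\geqslant\tilde f(x_0)+\epsilon|x-x_0|^2.$$

Thus $x_0$ is the unique solution of the localized program for $(\tilde f,\tilde F)$.

We can choose $A$ so that $x_0$ does not have the defect. For (b) and (c), an arbitrarily small $A$ achieves surjectivity or transversality; note that the manifold in (c) has dimension $m$. For (a), take $A=0$. If $x_0\in\mathsf U^-$ and $z_0\in\Gamma(\mathsf V^-)$, the minimality of $(x_0,z_0)$ gives

$$\nabla\tilde f(x_0)+D\tilde F(x_0)^*(2\lambda c)=0,\qquad2\lambda c\in\widehat N_{\mathcal M}(z_0).$$

Lemma 2.2(i) then excludes (a).

By Lemma 3.1, some data in $\mathcal N$ converge to $(\tilde f,\tilde F)$ and have feasible points tending to $x_0$. Every cluster point of their defective solutions is therefore a solution for $(\tilde f,\tilde F)$, so it equals $x_0$. Then $x_0$ has the defect, a contradiction. This proves the claim.

Discard the countably many sets $\mathcal N$, and consider any remaining datum.

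(i): This follows from the absence of the defects (a) and Lemma 2.2(iii).

(ii): By (i) and Lemma 2.2(ii), $\nabla f(\bar x)$ is orthogonal to the subspace $DF(\bar x)^{-1}\mathsf L(z)$. Hence it belongs to $DF(\bar x)^*\mathsf L(z)^\perp$. For the second assertion, apply Farkas' lemma to the polyhedral cone generated by $\mathsf R(z)-z$.

(iii): The derivative $DF(\bar x)$ is surjective.

(iv): The map $F$ is transversal to $\mathcal M$ at $\bar x$, so the Lagrange multiplier rule applies. □

**Remark 4.2.** The assumption in (iv) holds if $s\neq0$, $s^*\neq0$, and the boundary of $\mathsf K$ is of class $C^2$ near $s$. Indeed, $\mathcal M$ is then locally the bundle of inner normals to that boundary.

## §5. Generic failure of Clarke stationarity

We return to the notation of Subsection 3.2.

**Theorem 5.1.** *Let $m\leqslant n\leqslant2m-6$. For every sufficiently small $\gamma>0$, there are a compactly supported function $\psi$ with $\gamma$-Lipschitz gradient and an open neighborhood $\mathcal U\subset\mathcal D^2$ of an affine datum such that the following hold for $\mathsf K=\mathsf K_\psi$:*

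*(i) Let $\mathcal D$ be $\mathcal D^{\rm aff}$, or $\mathcal D^\kappa$ with $2\leqslant\kappa\leqslant\infty$. For every datum in a residual subset of $\mathcal U\cap\mathcal D$, (CMPCC) has a strict local minimizer that is not C-stationary. If the datum is affine, this point is the unique global minimizer.*

*(ii) For every datum in $\mathcal U$, BCQ fails at some local minimizer. If the datum is affine, it fails at a global minimizer.*

We treat a dense sequence of data one at a time. For each datum, we modify $\psi$ so that the minimizer lies in a small ball where the Hessian is nearly constant and nearly degenerate for that datum.

The difficulty is that later modifications must keep the Hessian nearly constant on this ball. If a later datum had its minimizer there and were far from degenerate, it could no longer be treated. We prevent this by surrounding the ball with bumps. They give every such datum a better feasible point, while creating none for the datum being treated.

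### 5.1. Two lemmas on models

Let $\mathcal O(S,\eta)$ be the open ball of symmetric matrices with center $S$ and radius $\eta$. In this subsection, $(\phi,\ell)$ is a model, and

$$\mathcal O=\mathcal O(\bar S,\eta)\subset\mathcal O(0,\gamma),\qquad\sigma(\ell,\bar S)\leqslant\gamma\eta. \tag{5.1}$$

Write $\ell(y,p)=Ay+B(p-\bar Sy)$. The matrices $A$ and $B$ are $O(\gamma)$-close to $y\mapsto(u,0)$ and $p\mapsto(0,p')$, respectively.

By (5.1), there is a two-dimensional subspace $W\subset\mathbb R^k$ on which $|A^\top\mu|\leqslant\gamma\eta|\mu|$. This forces $W$ to be $O(\gamma)$-close to the plane of the last two coordinates. Consequently,

$$(\forall\mu\in W)\qquad|A^\top\mu|\leqslant\gamma\eta|\mu|,\qquad|B^\top\mu|\geqslant|\mu|/2. \tag{5.2}$$

Define $a_\mu$ and $b_\mu$ by $(\phi+\langle\mu,\ell\rangle)(y,p)=\langle a_\mu,y\rangle+\langle b_\mu,p\rangle$. The pairs of multipliers and Hessians that satisfy the Lagrange condition form the set

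$$\mathcal Z=\{(\mu,S)\in\mathbb R^k\times\mathcal O\mid a_\mu+Sb_\mu=0\}.$$

The components of a model are linearly independent, so $b_\mu\neq0$ on $\mathcal Z$.

**Lemma 5.2.** *The set $\mathcal Z$ is connected.*

*Proof.* We use twice that the domain of a continuous open surjection is connected if the range and all fibers are connected.

For $b\neq0$, the least norm of a symmetric matrix sending $b$ to $v$ is $|v|/|b|$. It is attained by a multiple of a reflection or of the identity. Hence the projection $(\mu,S)\mapsto\mu$ is open on $\mathcal Z$, and its range is

$$\Omega=\{\mu\mid|a_\mu+\bar Sb_\mu|^2-\eta^2|b_\mu|^2<0\}.$$

Its fibers are convex.

By (5.2), the quadratic polynomial defining $\Omega$ is strongly concave along $W$. Thus $\Omega$ meets every plane parallel to $W$ in the complement of a compact convex set, possibly empty. Such a complement is nonempty and connected. Projecting onto $\mathbb R^k/W$ shows that $\Omega$ is connected, and hence so is $\mathcal Z$. □

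**Lemma 5.3.** *Let $0<\eta_+\leqslant\eta/2$. There are symmetric matrices $S_*$ and $S_\infty$, a function $\chi\in C_c^\infty(\mathbb R^q)$, and a point $y_*$ such that the following hold, with $\Xi(y)=(y,S_\infty y+\nabla\chi(y))$:*

*(i) $\mathcal O(S_*,\eta_+)\subset\mathcal O$, $\ S_\infty+D^2\chi(\mathbb R^q)\subset\mathcal O$, and $S_\infty+D^2\chi(y_*)\in\mathcal O(S_*,\eta_+)$.*

*(ii) $(\mu,S_\infty)\in\mathcal Z$ for some $\mu$.*

*(iii) $y_*$ is the unique minimizer of $\phi\circ\Xi$ subject to $\ell\circ\Xi=0$. The minimum is negative, and $D(\ell\circ\Xi)(y_*)$ is surjective.*

*(iv) Let $(\tilde\phi,\tilde\ell)$ be any model with $\sigma(\tilde\ell,\bar S)\leqslant\gamma\eta$ and $\sigma(\tilde\ell,S_*)\geqslant\gamma\eta_+$. Then there is a compact set on which $\tilde\phi\circ(\Xi-\Xi(y_*))$ is negative and $\tilde\ell\circ(\Xi-\Xi(y_*))$ has a stable zero.*

*Proof.* **Step 1: a degenerate Hessian.** Let $e_i$ denote coordinate vectors. Take a basis $\mu_1,\mu_2$ of $W$ within $O(\gamma)$ of $e_{k-1},e_k$. The skew form

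$$\{\mu,\tilde\mu\}=\langle B^\top\mu,A^\top\tilde\mu\rangle-\langle B^\top\tilde\mu,A^\top\mu\rangle$$

satisfies $\{\mu_1,\mu_2\}=O(\gamma\eta)$ and $\{\mu_1,e_1\}=1+O(\gamma)$. After adding $O(\gamma\eta)e_1$ to $\mu_2$, we have $\{\mu_1,\mu_2\}=0$, and still $A^\top\mu_i=O(\gamma\eta)$.

Put $\bar b_i=B^\top\mu_i=e_i+O(\gamma)$ for $i=1,2$. There is a symmetric matrix $\Delta=O(\gamma\eta)$ with $\Delta\bar b_i=-A^\top\mu_i$. To obtain it, prescribe the first two rows and columns of its bilinear form in the basis $\bar b_1,\bar b_2,e_3,\dots,e_q$. These prescriptions are compatible because $\{\mu_1,\mu_2\}=0$.

Set $S_*=\bar S+\Delta$. Then

$$\langle\mu_i,\ell(y,p)\rangle=\langle\bar b_i,p-S_*y\rangle,\qquad i=1,2.$$

**Step 2: normal forms.** The kernel of the first $k-2$ rows of $y\mapsto\ell(y,S_*y)$ is $O(\gamma)$-close to the $w$-space. Choose $T=\mathrm{Id}+O(\gamma)$ that sends $e_1,e_2$ to $\bar b_1,\bar b_2$, sends the $w$-space onto this kernel, and satisfies $\phi(T(0,w),S_*T(0,w))=w_1$. Compose all models with

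$$(y,p)\mapsto(Ty,\ S_*Ty+T^{-\top}p). \tag{5.3}$$

This map carries the graph of a gradient $\nabla\Psi$ to the graph of the gradient of $\frac12\langle S_*\cdot,\cdot\rangle+\Psi\circ T^{-1}$. After multiplying $\ell$ by a matrix $\mathrm{Id}+O(\gamma)$, we obtain

$$\ell(y,p)=(u+B_1p,\ p'),\qquad B_1=O(\gamma),\qquad\phi((0,w),0)=w_1. \tag{5.4}$$

In the same coordinates, and after a similar row operation, a model as in (iv) takes the form

$$\tilde\ell(y,p)=\big(u-\alpha(w,\hat p),\ p'-Ew-\beta\hat p\big).$$

Here $\alpha$, $\beta$, $E$, and $\tilde\phi-w_1$ are linear maps of norm $O(\gamma)$.

Multiplication by matrices $\mathrm{Id}+O(\gamma)$ changes singular values by factors $1+O(\gamma)$. Hence $\|E\|=(1+O(\gamma))\,\sigma(\tilde\ell,S_*)$, with $\sigma$ evaluated in the original coordinates. Also, $\sigma(\tilde\ell,S_*)\leqslant\gamma\eta+2\|\Delta\|$. So $E$ belongs to the compact set

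$$\mathcal E=\{E\in\mathbb R^{2\times r}\mid\gamma\eta_+/2\leqslant\|E\|\leqslant C_0\gamma\eta\},$$

where $C_0\geqslant1$ depends only on $m$.

**Step 3: the bumps.** Let $\tau=1/100$. Choose $E_1,\dots,E_I\in\mathcal E$ such that each $E\in\mathcal E$ satisfies $\|E-E_i\|\leqslant\tau\|E_i\|$ for some $i$.

For each $i$, take a unit vector $v_i\in\mathbb R^r$ whose first coordinate is at most $-1/3$ and for which $|E_iv_i|\geqslant\|E_i\|/3$. To find one, take a unit vector $v$ attaining the norm of $E_i$, with nonpositive first coordinate, and normalize $v-e_1/2$. Define

$$g_i(w)=2^iE_iv_i+\frac{|E_iv_i|}{4\tau}(w-2^iv_i)',\qquad\vartheta_i(w)=\vartheta\Big(\frac{w-2^iv_i}{2^i\tau}\Big).$$

The closed balls $V_i$ with centers $2^iv_i$ and radii $3\tau2^i$ are pairwise disjoint and lie in $\{w_1<0\}$. The map $g_i$ does not vanish on $V_i$.

Put

$$h_\infty(w)=(w_1-1,w_2),\qquad h_0(w)=h_\infty(w)+\big(\vartheta(w)e^{-|w|^2},0\big).$$

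The only zero of $h_0$ with $w_1\leqslant0$ is the origin, and $Dh_0(0)w=w'$.

Identify $\mathbb R^2$ with $\mathbb C$. The quotient $g_i/h_0$ has a smooth logarithm on $V_i$. Cut these logarithms off inside the balls $V_i$, and multiply $h_0$ by the exponential of their sum. This gives a smooth map $h$ that has the same zeros as $h_0$, equals $h_0$ outside $\bigcup_iV_i$, and equals $g_i$ on $\operatorname{supp}\vartheta_i$.

For $\epsilon>0$, define

$$\Psi(u,w)=\epsilon\big\langle u',\,h_\infty(w)+\vartheta(2^{-I}u)(h-h_\infty)(w)\big\rangle+\sum_{i=1}^I\vartheta(2^{-i}u)\,\vartheta_i(w)\,\langle u',g_i(w)\rangle.$$

The terms of the sum have disjoint supports. Rescaling by $2^i$ shows that the $i$th term has Hessian $O(\|E_i\|)$. The first term of $\Psi$ is $\epsilon$ times a fixed function with bounded Hessian. Therefore, for small $\epsilon$,

$$\|D^2\Psi\|=O(\gamma\eta)\quad\text{on }\mathbb R^q. \tag{5.5}$$

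Let $\Psi_\infty=\epsilon\langle u',w'\rangle$, and let $y^\circ$ be the point with $u=0$ and $w=e_1$. Then $\Psi(\cdot+y^\circ)-\Psi_\infty$ has compact support, $\nabla\Psi(0)=0$, and $D^2\Psi(0)=D^2\Psi_\infty$. Set

$$S_\infty=S_*+T^{-\top}D^2\Psi_\infty\,T^{-1},\qquad\chi=\big(\Psi(\cdot+y^\circ)-\Psi_\infty\big)\circ T^{-1},\qquad y_*=-Ty^\circ.$$

In the coordinates (5.3), the range of $\Xi$ is the graph of $\nabla\Psi$ translated by $(-y^\circ,0)$. By (5.4), this translation preserves $\ell$ and lowers $\phi$ by $1$. We may therefore work on the graph of $\nabla\Psi$, where $y_*$ corresponds to the origin.

**Step 4: verification.**

(i): This follows from $\Delta=O(\gamma\eta)$ and (5.5), if $\epsilon$ is also small compared with $\eta_+$.

(ii) and (iii): Let $p=\nabla\Psi(y)$. Since $\Psi$ vanishes on $\{u'=0\}$, so does $\hat p$. Thus $|\hat p|\leqslant|u|$ by (5.5). If $\ell(y,p)=0$, then $p'=0$ and $|u|\leqslant O(\gamma)|u|$, so $u=0$ and $p=0$.

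At $u=0$, we have $p'=(\epsilon+\sum_i\vartheta_i)h$. The feasible set is therefore $\{u=0,\ h_0(w)=0\}$, and $\phi=w_1$ on it. The origin is the unique minimizer. Its value becomes $-1$ after the translation.

The same argument applies to $\Psi_\infty$. On the graph of $\nabla\Psi_\infty$, the zeros of $\ell$ are given by $u=0$ and $w'=0$. They form a subspace of codimension $k$ on which $\phi$ vanishes. This proves (ii). Since $D^2\Psi(0)=D^2\Psi_\infty$, it also proves the surjectivity in (iii).

(iv): Choose $i$ with $\|E-E_i\|\leqslant\tau\|E_i\|$, and let

$$C=\big\{(u,w)\ \big|\ |u|\leqslant2^i,\ \ w=2^iv_i+(t,0),\ \ t\in\mathbb R^2,\ |t|\leqslant2^i\tau\big\}.$$

On $C$, we have $p=\nabla\Psi=(1+\epsilon)\nabla\langle u',g_i\rangle$. Hence $p'=(1+\epsilon)g_i(w)$ and $|p|=O(2^i\|E_i\|)$. Moreover, $|2^iE_iv_i-Ew|\leqslant3\tau2^i\|E_i\|$. It follows that

$$\tilde\ell(y,p)=\Big(u+O(\gamma2^i),\ \ \frac{|E_iv_i|}{4\tau}\,t+e(u,t)\Big),$$

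where

$$|e(u,t)|\leqslant\big(3\tau+O(\gamma+\epsilon)\big)2^i\|E_i\|<\frac{2^i\|E_i\|}{12}\leqslant\frac{2^i|E_iv_i|}{4}.$$

Lemma 2.1(i) gives a stable zero on $C$. Finally, $\tilde\phi\leqslant2^i(-\frac13+\tau+O(\gamma))<0$ on $C$. □

### 5.2. The inductive step

A *cell* is a triple $(R,S,\eta)$, where $R\subset\mathbb R^q$ is a closed ball of positive radius, $S$ is symmetric, and $\eta>0$. Let $R^+$ be the concentric ball of twice the radius.

**Definition 5.4.** A *stage* consists of a smooth function $\psi$ supported in $\mathbb B_0$, a tolerance $\varepsilon>0$ with $\|\psi-\psi_0\|_{C^1}+\varepsilon\leqslant\varepsilon_0$, and a finite list of cells $(R_i,S_i,\eta_i)$ starting with $(\mathbb B_0,0,\gamma)$, such that:

(S1) $\mathcal O(S_j,\eta_j)\subset\mathcal O(S_i,\eta_i)$ whenever $i<j$ and $R_i\cap R_j\neq\emptyset$.

(S2) $D^2\psi(R_i)\subset\mathcal O(S_i,\eta_i)$ for every $i$.

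(S3) If $P=(\phi,\ell)\in\mathcal P$, $\|\tilde\psi-\psi\|_{C^1}\leqslant\varepsilon$, and $y\in\operatorname{Min}(P,\tilde\psi)\cap R_i^+$, then $\sigma(\ell_{j\tilde\psi(y)},S_i)\leqslant\gamma\eta_i$.

By Lemma 3.2, the function $\psi_0$, the tolerance $\varepsilon_0$, and the single cell $(\mathbb B_0,0,\gamma)$ form a stage.

**Proposition 5.5.** *Consider a stage with function $\psi$ and tolerance $\varepsilon$. Let $P\in\mathcal P$ and $\theta>0$. Then there is a stage with function $\psi_+$, tolerance $\varepsilon_+$, and the same list of cells followed by one new cell $(R_*,S_*,\eta_+)$, such that:*

*(i) $\|\psi_+-\psi\|_{C^1}+\varepsilon_+\leqslant\varepsilon$. The numbers $\varepsilon_+$ and $\eta_+$ and the radius of $R_*$ are at most $\theta$.*

*(ii) There are $c$ with $|c|<\theta$ and an open neighborhood $\mathcal V\subset\mathcal P$ of $P^c$ such that $\operatorname{Min}(\tilde P,\tilde\psi)\subset\operatorname{int}R_*$ whenever $\tilde P\in\mathcal V$ and $\|\tilde\psi-\psi_+\|_{C^1}\leqslant\varepsilon_+$.*

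*Proof.* **Step 1: a base point.** Let $y_0$ minimize $(\phi+\lambda|\ell|^2)\circ j\psi$ on $\mathbb B$. Put $\zeta=j\psi(y_0)$ and $c_0=\ell(\zeta)$. Since (J-CMPCC) is feasible, we can fix $\lambda$ so large that $|c_0|<\theta$ and $P^{c_0}\in\mathcal P$. Then $y_0\in\operatorname{Min}(P^{c_0},\psi)\subset\operatorname{int}\mathbb B$.

Let $(\bar R,\bar S,\eta)$ be the last cell containing $y_0$, and let $\mathcal O=\mathcal O(\bar S,\eta)$. By (S1) and (S3), the model $P_\zeta$ satisfies (5.1). We use the notation of Subsection 5.1 for this model.

A small neighborhood of $y_0$ meets only cells that contain $y_0$. For each of these cells, (S1) gives $\mathcal O\subset\mathcal O(S_i,\eta_i)$.

**Step 2: inserting a function at a small scale.** Call $(\mu,S)\in\mathcal Z$ *reachable* if there are smooth functions $\psi_\nu$ supported in $\mathbb B_0$ and satisfying (S2), points $y_\nu$, and functions $\Phi_\nu\in C^1(\mathbb R^k)$, for $\nu\geqslant1$, such that

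$$y_\nu\ \text{minimizes}\ (\phi+\Phi_\nu\circ\ell)\circ j\psi_\nu\ \text{on }\mathbb B, \tag{5.6}$$

and, with $c_\nu=\ell(j\psi_\nu(y_\nu))$,

$$\psi_\nu\to\psi\text{ in }C^1,\qquad y_\nu\to y_0,\qquad D^2\psi_\nu(y_\nu)\to S,\qquad\nabla\Phi_\nu(c_\nu)\to\mu.$$

Given such sequences, let $\chi\in C_c^\infty(\mathbb R^q)$ satisfy $S+D^2\chi(\mathbb R^q)\subset\mathcal O$. Choose $\delta_\nu>0$ with $\nu\delta_\nu\to0$. Take them so small that the oscillations of $D^2\psi_\nu$ and $\nabla\Phi_\nu$, on the balls of radius $\nu\delta_\nu$ about $y_\nu$ and $c_\nu$ respectively, tend to zero. Put

$$\psi_\nu^\chi=\psi_\nu+\delta_\nu^2\,\chi\big((\cdot-y_\nu)/\delta_\nu\big).$$

Then $\psi_\nu^\chi\to\psi$ in $C^1$, and $D^2\psi_\nu^\chi(y_\nu+\delta_\nu\,\cdot)\to S+D^2\chi$ uniformly on bounded sets. By the end of Step 1, $\psi_\nu^\chi$ satisfies (S2) for large $\nu$.

Suppose that $h_\nu\to h$ in $C^1(\mathbb J)$ and $\|\tilde\psi_\nu-\psi_\nu^\chi\|_{C^1}=o(\delta_\nu)$. Taylor's formula gives

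$$\frac{h_\nu\big(j\tilde\psi_\nu(y_\nu+\delta_\nu y)\big)-h_\nu\big(j\psi_\nu(y_\nu)\big)}{\delta_\nu}\longrightarrow h_\zeta\big(y,\,Sy+\nabla\chi(y)\big), \tag{5.7}$$

uniformly for $y$ in bounded sets.

**Step 3: every element of $\mathcal Z$ is reachable.** The pair $(2\lambda c_0,D^2\psi(y_0))$ lies in $\mathcal Z$ by first-order optimality at $y_0$. It is reachable by constant sequences. A diagonal argument shows that the reachable set is closed in $\mathcal Z$. By Lemma 5.2, it remains to prove that it is open.

Let $(\mu,S)$ be reachable, and put $b=b_\mu\neq0$. Let $\omega$ be a positive multiple of $-\langle b,y\rangle\vartheta(y)e^{-|y|^2}$, so small that $S+D^2\omega(\mathbb R^q)\subset\mathcal O$. Then $D^2\omega(0)=0$. The compactly supported function $\langle b,\nabla\omega\rangle$ has its unique global minimum at $0$, and this minimum is negative and nondegenerate.

For $(\tilde\mu,\tilde S)\in\mathcal Z$ close to $(\mu,S)$, define

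$$\begin{aligned}\chi(y)&=\omega(y)+\tfrac12\vartheta(y)\langle(\tilde S-S)y,y\rangle,&\Xi(y)&=(y,Sy+\nabla\chi(y)),\\ \Theta(e)&=\vartheta(e-\bar e)\langle\tilde\mu-\mu,e-\bar e\rangle,&\bar e&=\ell_\zeta(\Xi(0)),\end{aligned}$$

and

$$J=(\phi_\zeta+\langle\mu,\ell_\zeta\rangle+\Theta\circ\ell_\zeta)\circ\Xi=\langle b,\nabla\chi\rangle+\Theta\circ\ell_\zeta\circ\Xi.$$

As $(\tilde\mu,\tilde S)\to(\mu,S)$, the function $J$ tends to $\langle b,\nabla\omega\rangle$ uniformly on $\mathbb R^q$ and in $C^2$ near $0$. Moreover, $\nabla J(0)=a_{\tilde\mu}+\tilde Sb_{\tilde\mu}=0$. Thus, for $(\tilde\mu,\tilde S)$ close enough, $0$ is the unique global minimizer of $J$, we have $J(0)<-\sup|\Theta|$, and $S+D^2\chi(\mathbb R^q)\subset\mathcal O$.

Replace $\psi_\nu$ by $\psi_\nu^\chi$, and $\Phi_\nu$ by $\Phi_\nu+\delta_\nu\Theta((\cdot-c_\nu)/\delta_\nu)$. Subtract the old minimum in (5.6) from the new objective, and divide by $\delta_\nu$. Off the support of the inserted term, the result is at least $-\sup|\Theta|$. In the rescaled variable, it converges to $J$ uniformly on bounded sets, by (5.7).

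The new minimizers are therefore $y_\nu+o(\delta_\nu)$. At these points, the Hessians tend to $S+D^2\chi(0)=\tilde S$, and the gradients of the new functions $\Phi_\nu$ tend to $\mu+\nabla\Theta(\bar e)=\tilde\mu$. Hence $(\tilde\mu,\tilde S)$ is reachable.

**Step 4: the new cell.** Apply Lemma 5.3 to $P_\zeta$ with $\eta_+=\min\{\theta,\eta/2\}$. From now on, $S_*$, $S_\infty$, $\chi$, $y_*$, and $\Xi$ are those of that lemma. By Lemma 5.3(ii) and Step 3, some pair $(\mu,S_\infty)$ is reachable. Take corresponding sequences and form $\psi_\nu^\chi$. Set

$$\varepsilon_\nu=\delta_\nu/\nu,\qquad\mathcal V_\nu=\{\tilde P\in\mathcal P\mid\|\tilde P-P^{c_\nu}\|_{C^0}<\varepsilon_\nu\}.$$

For large $\nu$, we have $|c_\nu|<\theta$, $P^{c_\nu}\in\mathcal P$, and $\|\psi_\nu^\chi-\psi\|_{C^1}+\varepsilon_\nu\leqslant\varepsilon$.

Take arbitrary $\tilde P_\nu\in\mathcal V_\nu$ and $\tilde\psi_\nu$ with $\|\tilde\psi_\nu-\psi_\nu^\chi\|_{C^1}\leqslant\varepsilon_\nu$. In the corresponding reduced program, subtract $\phi(j\psi_\nu(y_\nu))$ from the objective, divide objective and constraint by $\delta_\nu$, and rescale the variable. By (5.7), the objective and constraint converge on bounded sets to $\phi_\zeta\circ\Xi$ and $\ell_\zeta\circ\Xi$. By Lemmas 5.3(iii) and 2.1(ii), the upper limit of the rescaled optimal values is at most $\phi_\zeta(\Xi(y_*))<0$.

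At a feasible point off the support of the inserted term, $\ell\circ j\psi_\nu=c_\nu+o(\delta_\nu)$. By (5.6) and the choice of $\delta_\nu$, the rescaled objective there is at least $-o(1)$. So, for large $\nu$, the minimizers lie in that support. By Lemma 5.3(iii), their rescaled positions tend to $y_*$.

The sequences $\tilde P_\nu$ and $\tilde\psi_\nu$ were arbitrary. Hence there are closed balls $R_{*,\nu}$, with centers $y_\nu+\delta_\nu y_*$ and radii $o(\delta_\nu)$, whose interiors contain all such minimizers.

For large $\nu$, take $\psi_+=\psi_\nu^\chi$, $\varepsilon_+=\varepsilon_\nu$, $R_*=R_{*,\nu}$, $c=c_\nu$, and $\mathcal V=\mathcal V_\nu$. Then (i) and (ii) hold. Conditions (S1) and (S2) follow from Lemma 5.3(i) and Steps 1 and 2. Condition (S3) for the old cells follows from (i).

**Step 5: condition (S3) for the new cell.** Suppose that it fails for infinitely many $\nu$. Along these indices, there are $\tilde P_\nu=(\tilde\phi_\nu,\tilde\ell_\nu)\in\mathcal P$, functions $\tilde\psi_\nu$ within $\varepsilon_\nu$ of $\psi_\nu^\chi$, and points

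$$\tilde y_\nu\in\operatorname{Min}(\tilde P_\nu,\tilde\psi_\nu)\cap R_{*,\nu}^+\quad\text{with}\quad\sigma\big((\tilde\ell_\nu)_{j\tilde\psi_\nu(\tilde y_\nu)},S_*\big)>\gamma\eta_+.$$

Since $\mathcal P$ is bounded in $C^2$, we may assume that $\tilde P_\nu\to(\tilde\phi,\tilde\ell)$ in $C^1$. Then $(\tilde\phi_\zeta,\tilde\ell_\zeta)$ is a model, and $\sigma(\tilde\ell_\zeta,S_*)\geqslant\gamma\eta_+$. Also, $\tilde y_\nu\to y_0\in\operatorname{int}\bar R^+$, so (S3) for the old cell gives $\sigma(\tilde\ell_\zeta,\bar S)\leqslant\gamma\eta$. Thus Lemma 5.3(iv) applies.

We have $(\tilde y_\nu-y_\nu)/\delta_\nu\to y_*$. Therefore (5.7) yields

$$\frac{\tilde P_\nu\big(j\tilde\psi_\nu(y_\nu+\delta_\nu y)\big)-\tilde P_\nu\big(j\tilde\psi_\nu(\tilde y_\nu)\big)}{\delta_\nu}\longrightarrow(\tilde\phi_\zeta,\tilde\ell_\zeta)\big(\Xi(y)-\Xi(y_*)\big),$$

uniformly on bounded sets. The constraint vanishes at $\tilde y_\nu$. For large $\nu$, the stable zero in Lemma 5.3(iv) thus gives a feasible point with a strictly smaller objective than $\tilde y_\nu$. This is a contradiction. □

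### 5.3. Proof of Theorem 5.1

Let $\mathcal U$ be as in Lemma 3.2. Take a sequence of data that lists, infinitely often, every polynomial datum in $\mathcal U$ with rational coefficients. These data are dense in each $\mathcal U\cap\mathcal D^\kappa$, and the affine ones are dense in $\mathcal U\cap\mathcal D^{\rm aff}$.

Start from the initial stage. Apply Proposition 5.5 successively to the reduced pair of the $i$th datum, with $\theta=1/i$. We obtain functions $\psi_i$, tolerances $\varepsilon_i\to0$, cells $(R_i,S_i,\eta_i)$, and open sets $\mathcal V_i$.

The closed $C^1$ balls with centers $\psi_i$ and radii $\varepsilon_i$ are nested, so they have a unique common element $\psi$. Passing to the limit in (S2) shows that $\psi\in\mathcal C$ and

$$y\mapsto\nabla\psi(y)-S_iy\quad\text{is $\eta_i$-Lipschitz on }R_i. \tag{5.8}$$

(i): Let $\mathcal W_i$ be the open set of data in $\mathcal U\cap\mathcal D$ whose reduced pair belongs to $\mathcal V_i$. By Proposition 5.5(ii), each listed datum in $\mathcal D$ is a limit of translates of itself that lie in sets $\mathcal W_i$ with $i\to\infty$. Hence

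$$\mathcal G=\bigcap_{j\geqslant1}\bigcup_{i\geqslant j}\mathcal W_i$$

is residual in $\mathcal U\cap\mathcal D$.

Let $P$ be the reduced pair of a datum in $\mathcal G$. Then $\operatorname{Min}(P,\psi)\subset\operatorname{int}R_i$ for infinitely many $i$, so this set is a single point $y$. Along a subsequence of these indices, the bounded sequence $S_i$ converges to some $S$. By (5.8), $\nabla\psi$ is strictly differentiable at $y$ with derivative $S$. By (S3), $\sigma(\ell_{j\psi(y)},S)=0$.

Lemma 3.3 shows that the strict local minimizer $x(y)$ is not C-stationary. For an affine datum, it is the unique global minimizer by Lemma 3.2(iii).

(ii): Take any datum in $\mathcal U$, with reduced pair $P$, and let $\bar y\in\operatorname{Min}(P,\psi)$. Apply Lemma 3.1 at $x(\bar y)$, using the set $\mathcal G$ constructed for $\mathcal D^2$. We obtain data in $\mathcal G$ that converge to the given datum and have feasible points tending to $x(\bar y)$.

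Consequently, the solutions of their reduced programs have a cluster point $y\in\operatorname{Min}(P,\psi)$. By (i) and (2.1), BCQ fails at the corresponding local minimizers. Normalizing the vectors that witness this failure and passing to the limit shows that it fails at $x(y)$. This point is a local minimizer, and it is global if the datum is affine. □

**Remark 5.6.** The functions $\varphi$ and $\varphi^*$ are strongly convex, of class $C^{1,1}$, and equal to $\frac12|\cdot|^2$ outside a compact set. Hence $\mathsf K_\psi$ and its dual have $C^{1,1}$ boundaries away from the origin, and all their nonzero proper faces are exposed rays. In particular, both are facially exposed and minimal face lower semicontinuous, which are the two facial assumptions used in [9]. By Remark 4.2, no perturbation $\psi$ of class $C^2$ can produce this failure at the points (3.1).

## §6. Conclusions and Comments

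F-stationarity is Baire-generically necessary for every proper cone. For $m\leqslant n\leqslant2m-6$, none of proximal S-, regular S-, M-, and C-stationarity has this property for affine data, or for data of class $C^\kappa$ with $\kappa\geqslant2$. We close with some comments and open problems.

(i) The minimizers in Theorem 5.1(i) are all F-stationary. Indeed, $\mathsf L(z)$ is spanned there by $(s,0)$ and $(0,s^*)$. The derivative of $\Lambda_F^0$ is injective on this plane and vanishes on the range of the injective map $DF$, so $DF^{-1}\mathsf L(z)=\{0\}$. The situation envisaged in [9, Section 6(iv)] thus occurs generically in an open set of programs. This computation also shows that F-stationarity places no restriction on $\nabla f$ at these points.

(ii) Theorem 5.1(ii) holds on an open set, so BCQ is not generic at minimizers in the sense of measure either. Theorems 4.1 and 5.1(i) concern Baire category only. We have not determined whether C-stationarity can fail for a set of affine data of positive Lebesgue measure.

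(iii) The generic program is infeasible for $n<m$, and its local minimizers are regular S-stationary for $n\geqslant2m$. We leave open whether M- and C-stationarity are generically necessary for every cone in the remaining dimensions with $2m-5\leqslant n\leqslant2m-1$.

(iv) The last step of Proposition 5.5 uses a bound on the second derivatives of the data. We do not know whether Theorem 5.1(i) holds in $\mathcal D^1$.
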